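# Iterable Theories and the Limits of Pruning in LTL<sub>f</sub> Modulo Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tableau of Geatti, Gianola, Gigante and Winkler for LTL<sub>f</sub> modulo theories accesses its theory only through a solver, and its PRUNE rule makes it terminate on formulas with finite memory. We ask for which theories a solver-based procedure can always succeed, and whether this tableau succeeds on all of them. Call a theory *iterable* if, in every extension of it, a solver for the extension suffices to decide satisfiability of formulas whose iteration conditions are in the original signature. We show that a theory is iterable exactly when each definable relation reaches its transitive closure in a bounded number of steps. In that case a rule that compares different branches always terminates.

Our main result is that PRUNE need not. We construct a complete, decidable, iterable theory in a finite signature over which a quantifier-free formula with two variables has an infinite tableau. We also construct a theory over which every tableau is finite although finite memory fails, and two theories over which every tableau is finite but whose disjoint union loses this property.

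## 1 Introduction

Linear temporal logic modulo theories over finite traces ($\mathrm{LTL}_f^{\mathrm{MT}}$) has first-order formulas as its atoms, and these may relate the current and next values of variables [9]. Its satisfiability problem is undecidable in general. Geatti, Gianola, Gigante and Winkler [10] added a PRUNE rule to its tableau and proved termination for formulas with *finite memory*, which generate only finitely many inequivalent history constraints.

Two features of that work suggest a question. First, one procedure serves all theories, since the theory is consulted only for satisfiability and entailment. Second, the arithmetic fragments in [10] restrict only the *iteration conditions* of a formula, that is, the constraints that an until or release operator may require repeatedly. Which theories can supply iteration conditions in this way, whatever the surrounding theory is? And does PRUNE handle all of them?

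We answer both questions. We call a theory *iterable* if it can supply the iteration conditions in each of its extensions, given a solver for the extension. We show that the iterable theories are those in which all definable transitive closures are bounded. The fixpoint test of symbolic model checking, used as a tableau rule, terminates on all of them.

In an iterable theory, PRUNE cuts every ultimately periodic branch, so one might expect it to be optimal too. Our main theorem shows that it is not. More precisely, among complete decidable theories in finite signatures,

$$
\begin{array}{c}\text{all formulas have}\\ \text{finite memory}\end{array}
\ \subsetneq\
\begin{array}{c}\text{all PRUNE}\\ \text{tableaux are finite}\end{array}
\ \subsetneq\ \text{iterable}\ \subsetneq\
\begin{array}{c}\text{satisfiability}\\ \text{is decidable.}\end{array}
$$

The second class is moreover not closed under disjoint union. The separating theories are built for this purpose and are not standard SMT theories. Their positive properties hold for all formulas, with arbitrary quantifiers.

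Section 2 fixes notation, and Section 3 characterises iterable theories. Section 4 turns orders on words into theories and proves the two outer separations. Section 5 proves the main theorem, and Section 6 discusses related work. Two technical proofs are in the Appendix.

## 2 Background

Signatures are countable, effectively given, and possibly multi-sorted. A theory is *decidable* if its set of first-order consequences is. An *oracle* for a theory answers membership in that set. The symbols $\models$ and $\equiv$ denote entailment and equivalence modulo the theory at hand.

For formulas $\rho,\rho'$ on pairs of tuples, let $(\rho\circ\rho')(\bar x,\bar z)=\exists\bar y.\,\rho(\bar x,\bar y)\wedge\rho'(\bar y,\bar z)$. We write $\rho^n$ for the $n$-fold composition, where $\rho^0$ is equality, and $\rho^{\le n}$ for $\rho^0\vee\dots\vee\rho^n$.

Formulas of $\mathrm{LTL}_f^{\mathrm{MT}}$ are built from first-order formulas by $\wedge$, $\vee$, strong tomorrow $\mathsf X$, weak tomorrow, until $\mathsf U$ and release $\mathsf R$. Terms may refer to the next value $\bigcirc x$ of a data variable $x$, in a strong or a weak form. A run consists of one model of the theory and a finite sequence of assignments to the data variables $\bar x$. See [10] for the full semantics.

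**The tableau.** The labels of the poised nodes in the tableau for $\phi$ form a finite, computable *label graph*. Its initial labels arise by expanding $\{\phi\}$. The successors of a label arise by applying STEP and expanding again. Expansion splits all disjunctions that are not under a quantifier or a tomorrow operator. Each label $g$ determines two formulas:

- The *step constraint* $C_g(\bar x,\bar x')$ is the conjunction of the first-order formulas in $g$, with next values read as $\bar x'$.
- The *final constraint* $E_g(\bar x)$ is that conjunction evaluated at the last instant of a run, or $\bot$ if $g$ contains a formula rooted by $\mathsf X$.

A *path* is a sequence $\pi=g_1\dots g_n$ of successive labels starting at an initial label. Its *history constraint* is
$$h(\pi)(\bar x)=\exists\bar y.\,(C_{g_1}\circ\dots\circ C_{g_n})(\bar y,\bar x),$$
and $h(\varepsilon)=\top$. The tableau is the tree of paths, cut off by the following rules, of which EMPTY has priority.

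- EMPTY accepts $\pi g$ if $h(\pi)\wedge E_g$ is satisfiable.
- CONTRADICTION rejects $\pi$ if $h(\pi)$ is unsatisfiable.
- PRUNE rejects $\pi$ if $h(\pi)\models h(\pi')$ for a proper prefix $\pi'$ with the same last label.

A formula is satisfiable if and only if its tableau, with or without PRUNE, has an accepted path [9, 10]. It has *finite memory* if its paths have finitely many histories up to equivalence. In that case its tableau is finite [10, Thm. 2]. (The definition in [10] is phrased for pre-models and is applied to paths in the proof.)

The histories in [10] also carry a flag $\ell$ that records whether the run continues. With the flag, the history of $\pi g$ has the form $(\ell\wedge h(\pi g))\vee(\neg\ell\wedge\exists\bar x.\,h(\pi)\wedge E)$, where $E$ depends only on $g$. Our results on PRUNE hold with or without the flag, since they rest on two facts that are true in both versions:

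- **(F1)** If $\pi g$ is a proper prefix of $\pi'g$ and $h(\pi')\models h(\pi)$, then PRUNE applies to $\pi'g$.
- **(F2)** A path is rejected only if its history $h$ is unsatisfiable or entails that of a non-empty proper prefix.

**Better-quasi-orders.** We use these standard facts about better-quasi-orders, or *bqos* [16, 17]. Every infinite sequence $q_1,q_2,\dots$ in a bqo has $i<j$ with $q_i\le q_j$, so every upward closed set is finitely generated. Finite quasi-orders and $(\mathbb N,\le)$ are bqos. Bqos are closed under finite disjoint unions, finite products and inverse images. The subsets of a bqo form a bqo under *domination*, where $X\le Y$ if each element of $X$ is below some element of $Y$.

## 3 Iterable theories

The *iteration conditions* of $\phi$ are the first-order formulas that occur in the left argument of some $\mathsf U$ or in the right argument of some $\mathsf R$. An *extension* of a theory may add axioms, symbols and sorts.

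**Definition 1 (Iterable theory).** A formula is *quasi-$T$* if its iteration conditions are in the signature of $T$. The theory $T$ is *iterable* if, for every extension $T'$ of $T$, satisfiability of quasi-$T$ formulas modulo $T'$ is decidable with an oracle for $T'$.

The algorithm may depend on $T'$, and it need not be a tableau.

**Definition 2 (Bounded theory).** A theory $T$ is *bounded* if for every first-order formula $\rho(\bar x,\bar y)$ there is an $n$ such that $\rho^{n+1}\models\rho^{\le n}$.

**Example 1.** Consider $(\mathbb Q,<)$ with all rational constants. Finitely many symbols and free variables allow only finitely many inequivalent formulas, so its theory is bounded. The same holds for $\mathbb Z$ with predicates for congruence classes and for comparisons with constants. These two theories underlie the quasi-MC and quasi-IPC fragments of [10].

We compare PRUNE with the following rule, which looks beyond the current branch.

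> COVER: reject $\pi$ if $h(\pi)$ entails the disjunction of $h(\pi')$ over all shorter paths $\pi'$ with the same last label.

**Proposition 1.** *The tableau with COVER has an accepted path if and only if the formula is satisfiable.*

*Proof.* A rejection rule cannot affect soundness. Let $\pi g$ be a shortest path meeting the condition of EMPTY. Suppose that $\pi=\pi_1\pi_2$ and COVER rejects $\pi_1$. Take a run witnessing acceptance of $\pi g$. Its state after $\pi_1$ satisfies $h(\pi_1')$, in the same model, for a shorter path $\pi_1'$ with the same last label. Then $\pi_1'\pi_2g$ meets the condition of EMPTY, a contradiction. ∎

**Lemma 1.** *Let $T$ be bounded, $T'$ an extension of $T$, and $\phi$ a quasi-$T$ formula. Modulo $T'$, COVER applies to every sufficiently long path.*

*Proof.* For a sequence $w$ of labels, let $C_w$ be the composition of their step constraints. Call a set $L$ of sequences *reducible* if it has a finite subset $L_0$ such that $C_w\models\bigvee_{w'\in L_0}C_{w'}$ for all $w\in L$. Finite sets are reducible, and so are unions and concatenations of two reducible sets.

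Call a label *special* if its step constraint is not in the signature of $T$. If $L$ is reducible and uses no special label, then $L^*$ is reducible. Indeed, put $\rho=\bigvee_{w\in L_0}C_w$. Boundedness gives an $n$ with $\rho^{n+2}\models\rho^1\vee\dots\vee\rho^{n+1}$. Data variables of new sorts do not affect this entailment, since positive powers of $\rho$ leave them unconstrained. Hence the products of at most $n+1$ members of $L_0$ suffice for $L^*$.

Along a path, expansion introduces the right argument of an until, or the left argument of a release, at most once each time that formula is introduced. So an occurrence of a first-order formula outside the iteration conditions contributes to at most one label. Thus a path has at most $|\phi|$ special labels.

The paths ending in a given reachable label are described by a regular expression without $\emptyset$. By the bound just shown, no special label occurs under a star. This set of paths is therefore reducible, which proves the claim. ∎

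**Theorem 1 (Characterisation).** *The following are equivalent for a theory $T$.*

1. *$T$ is bounded.*
2. *In every extension of $T$, every quasi-$T$ formula has a finite tableau with COVER.*
3. *$T$ is iterable.*

*Proof.* Lemma 1 gives (1)⇒(2). Proposition 1 gives (2)⇒(3), since the oracle decides whether each rule applies.

For (3)⇒(1), let $\rho$ witness that $T$ is not bounded. Add constants $\bar c,\bar d$, and for each $n$ choose a complete consistent theory containing $T$ and $\rho^{n+1}(\bar c,\bar d)\wedge\neg\rho^{\le n}(\bar c,\bar d)$. Enumerate all sentences as $\theta_0,\theta_1,\dots$. By diagonalisation, there are a subsequence $Q_0,Q_1,\dots$ of these theories and a complete consistent theory $Q$ such that $Q_s$ agrees with $Q$ on $\theta_0,\dots,\theta_s$. Then $Q$ contains $\neg\rho^n(\bar c,\bar d)$ for every $n$.

Let $X$ be a set that computes the consequences of $T$, of $Q$, and of all $Q_s$ uniformly. Put $S_e=Q_s$ if machine $e$ with oracle $X$ halts in exactly $s$ steps, and $S_e=Q$ if it does not halt. The theories $S_e$ are uniformly decidable in $X$. To decide $\theta_j$, run the machine for $j$ steps, and consult $Q_s$ if it halted at step $s$ and $Q$ otherwise.

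Let $T'$ extend $T$ by mutually exclusive propositions $q_0,q_1,\dots$ and the axioms $q_e\to\theta$ for all $\theta\in S_e$. A sentence is $T'$-satisfiable exactly when one of the following holds:

- it becomes $T$-satisfiable after making all these propositions false;
- for some $q_e$ occurring in it, it belongs to $S_e$ after making only $q_e$ true.

So $T'$ is decidable in $X$. However, the quasi-$T$ formula
$$q_e\wedge\bar x=\bar c\wedge\bigl(\rho(\bar x,\bigcirc\bar x)\ \mathsf U\ \bar x=\bar d\bigr)$$
is satisfiable if and only if machine $e$ with oracle $X$ halts. This is not decidable in $X$, so $T$ is not iterable. ∎

We now turn to the corresponding property of PRUNE.

**Definition 3 (Prunable theory).** A theory is *prunable* if every formula in its signature has a finite tableau with PRUNE.

**Proposition 2.** *Every prunable theory is bounded. Over a bounded theory, PRUNE applies to a prefix of every ultimately periodic infinite path.*

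*Proof.* Given $\rho$, put it under a dummy quantifier so that expansion does not split it, and consider
$$\bar x=\bar y\wedge\bigl((\rho(\bar x,\bigcirc\bar x)\wedge\bigcirc\bar y=\bar y)\ \mathsf U\ x_1\ne x_1\bigr).$$
The branch that always postpones the until is never accepted and has the histories $\rho^n(\bar y,\bar x)$. If it is rejected, (F2) shows that some $\rho^{n+1}$ entails $\rho^{\le n}$.

For the second claim, take a path $\pi ww\dots$ and put $\rho=C_w$. Choose $b$ with $\rho^b\models\rho^{\le b-1}$, and let $j=b^2\cdot b!$. A $\rho$-walk of length $j$ consists of $b\cdot b!$ segments of length $b$. Each can be shortened by some amount in $\{1,\dots,b\}$, and one amount $a$ works for at least $b!$ segments. Shortening $b!/a$ of them gives $\rho^j\models\rho^{j-b!}$. Now (F1) applies. ∎

## 4 Theories of word-valued distances

Our separating theories describe graphs whose edges are labelled by words. An order $u\preceq v$ on words specifies that a walk spelling $v$ forces a walk spelling $u$ between the same endpoints.

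Fix a finite alphabet $A$. A *word order* is a quasi-order on $A^+$ such that $u\preceq v$ implies $sut\preceq svt$ for all $s,t\in A^*$. A *family* $\mathcal O$ assigns a word order $\preceq_m$ to each *colour* $m\in\mathbb N\cup\{\infty\}$. We write ${\uparrow_m}$ for upward closure under $\preceq_m$.

**Definition 4 (Tame family).** A family is *tame* if the following hold.

- **(T1)** ${\uparrow_m}u={\uparrow_\infty}u$ whenever $m\ge|u|$.
- **(T2)** ${\uparrow_m}u$ is regular, and an automaton for it is computable from $m$ and $u$.
- **(T3)** Each *residual* $\{v\in A^+\mid u\preceq_m svt\}$, with $s,t\in A^*$, equals ${\uparrow_m}B$ for a finite set $B$, called a *basis*.

**Definition 5 (Space).** An *$\mathcal O$-space* is a disjoint union of linear orders, called *chains*, each of which has a colour. Each pair $x<y$ carries a possibly empty set $d(x,y)\subseteq A^+$ that is downward closed in the order of its chain's colour. We require $d(x,y)\,d(y,z)\subseteq d(x,z)$ whenever $x<y<z$.

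We view spaces as structures with the order $<$, a predicate $P_m$ for each finite colour, and relations $R_u(x,y)$ meaning that $x<y$ and $u\in d(x,y)$. For a tame family, (T1) shows that they are axiomatised by universal sentences. Let $L_N$ be the finite signature consisting of $<$, the $P_m$ with $m<N$, and the $R_u$ with $|u|\le N$.

**Lemma 2 (Elimination).** *Let $\mathcal O$ be tame, and fix $N$ and $\bar x$. From each existential $L_N$-formula $\psi(\bar x)$ one can compute a quantifier-free formula $[\psi]$ with the following properties.*

1. *A space $S$ satisfies $[\psi](\bar a)$ if and only if some space extending $S$ satisfies $\psi(\bar a)$.*
2. *$[\psi]$ is a disjunction of formulas $\chi\wedge\theta$. Here $\theta$ is a conjunction of atoms $R_v(x_i,x_j)$, and $\chi$ belongs to a finite set that does not depend on $\psi$.*
3. *The construction uses only the languages ${\uparrow_m}u$ with $|u|\le N$ and, if $\bar x$ is non-empty, a choice of bases for their residuals.*

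*Proof.* See the Appendix. ∎

Let $T_{\mathcal O}$ consist of the axioms of spaces and all sentences $\forall\bar x.\,[\psi]\to\psi$. By Lemma 2(1), its models are the existentially closed spaces. As for any universal theory, every space extends to an existentially closed one.

**Corollary 1.** *For tame $\mathcal O$, the theory $T_{\mathcal O}$ is complete and decidable, and it has effective quantifier elimination. Moreover, $R_u\circ R_v\equiv R_{uv}$, each $R_v$ is satisfiable, and $R_v\models R_u$ holds exactly when $u\preceq_m v$ for all $m$.*

*Proof.* We have $\psi\equiv[\psi]$, which eliminates quantifiers one block at a time. The signature has no constants, so each sentence reduces to $\top$ or $\bot$. The construction of $[R_u\circ R_v]$ gives a formula equivalent to $R_{uv}$. For the remaining claims, extend the two-point chain of colour $m$ in which $d(x,y)$ is the downward closure of $v$. ∎

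Completeness, decidability, boundedness and prunability pass to the reduct with the finite signature $\{<\}\cup\{R_c\mid c\in A\}$. All formulas that witness our negative results lie in this signature. The finite signatures in the statements below are obtained by taking this reduct.

**Lemma 3.** *Let $\mathcal O$ be tame, and suppose that one bqo $\sqsubseteq$ on $A^+$ is contained in all its orders. Then every infinite sequence $\psi_1(\bar x),\psi_2(\bar x),\dots$ of existential $L_N$-formulas has $i<j$ with $\psi_j\models\psi_i$. In particular, $T_{\mathcal O}$ is prunable.*

*Proof.* Order the possible disjuncts in Lemma 2(2) as follows. Put $\chi\wedge\theta\le\chi'\wedge\theta'$ if $\chi=\chi'$ and for each atom $R_u(x,y)$ of $\theta$ there is an atom $R_v(x,y)$ of $\theta'$ with $u\sqsubseteq v$. This is a bqo, and larger disjuncts entail smaller ones.

Let $U_n$ be the upward closure of the set of disjuncts of $[\psi_n]$. The complements of the $U_n$ are downward closed, and on such sets domination is inclusion. So $U_j\subseteq U_i$ for some $i<j$. Each disjunct of $[\psi_j]$ then entails a disjunct of $[\psi_i]$.

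Given a temporal formula, eliminate quantifiers from its finitely many step constraints. All histories become existential $L_N$-formulas for a single $N$. On an infinite branch some label occurs infinitely often. Apply the first claim to the histories just before these occurrences, and use (F1). So there is no infinite branch, and the tableau is finite by König's lemma. ∎

For example, the lemma applies to the scattered subword order. A one-letter alphabet already gives our first separation.

**Theorem 2 (Finite memory is not necessary).** *There is a complete, decidable, prunable theory in a finite signature over which some quantifier-free formula does not have finite memory.*

*Proof.* Let $A=\{a\}$, and for every colour let $a^i\preceq a^j$ mean $i\le j$. This family is tame, and Lemma 3 applies. In the tableau for
$$x=y\wedge\bigl((R_a(x,\bigcirc x)\wedge\bigcirc y=y)\ \mathsf U\ y<x\bigr),$$
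postponing the until $n$ times gives the history $R_{a^n}(y,x)$. These histories are pairwise inequivalent by Corollary 1. ∎

**Proposition 3.** *There is a complete decidable theory in a finite signature that is not iterable, although $\mathrm{LTL}_f^{\mathrm{MT}}$ satisfiability over it is decidable.*

*Proof.* Let $A=\{a\}$, and let every order of $\mathcal O$ be equality. This family is tame. The two-point space with $d(x,y)=\{a^{n+1}\}$ shows that $R_a^{n+1}\not\models R_a^{\le n}$. So $T_{\mathcal O}$ is not bounded, and hence not iterable.

Given $\phi$, replace its step and final constraints by equivalent quantifier-free $L_N$-formulas. Acceptance of a path is then an existential $L_N$-sentence. Let $\mathcal O'$ arise from $\mathcal O$ by making all words longer than $N$ equivalent. This family is tame, and by Lemma 2(3) the same paths are accepted modulo $T_{\mathcal O}$ and $T_{\mathcal O'}$.

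The order of $\mathcal O'$ has finitely many classes, so $T_{\mathcal O'}$ is bounded by Lemma 3 and Proposition 2. The proofs of Proposition 1 and Lemma 1 apply to the label graph with the new constraints. Running the tableau with COVER on this graph modulo $T_{\mathcal O'}$ therefore decides $\phi$. ∎

## 5 An iterable theory that is not prunable

We now define word orders that compare words on infinitely many levels. On some levels a longer run of letters implies a shorter one. On the others, called *rigid*, the lengths must agree. One sufficiently high non-rigid level will suffice to shorten all walks of a given definable relation.

Each chain will have at most one rigid level. The endpoints of a walk meet boundedly many chains, so a suitable level is always available. PRUNE, however, needs a single entailment that holds in all chains at once.

**The orders.** Let $A=\{0,1,2\}$. For distinct letters $c,c'$, let $c*c'$ be the third letter. A *run* of a word is a maximal block of equal letters. It is *inner* if it is neither the first nor the last. For a word written as a sequence of runs, put
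$$D(c_1^{n_1}\cdots c_r^{n_r})=(c_1*c_2)(c_2*c_3)\cdots(c_{r-1}*c_r),\qquad D(\varepsilon)=\varepsilon.$$
The map $D$ shortens non-empty words, preserves the prefix and factor relations, and commutes with reversal. We call $D^k(u)$ *level $k$* of $u$.

Fix parameters $p_0,p_1,\dots\in\{2,3,\dots\}\cup\{\infty\}$. A word $u$ is *broken* if, for some $k$, the word $D^k(u)$ has an inner run shorter than $p_k$. For instance, $010$ is broken, and so is every word with a broken factor.

The *$k$-profile* of $u$ is blank if $D^k(u)=\varepsilon$. Otherwise it consists of the first and last letters of $D^k(u)$ and two numbers: the lengths of its first and last runs, each truncated at $p_k+1$.

**Definition 6.** Let $\Lambda\subseteq\mathbb N$ be a set of rigid levels. We put $u\preceq_\Lambda v$ if $u$ is broken, or if neither word is broken and, for every $k$, one of the following holds:

- both $k$-profiles are blank;
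- they have the same letters, and each number of $u$ is at most the corresponding number of $v$, with equality if $k\in\Lambda$.

**Example 2.** Let $p_0=2$. The words $0011$ and $00111$ are unbroken, and $D$ maps both to $2$. Their profiles differ only in the last number at level $0$. Thus $0011\preceq_\Lambda 00111$ exactly when $0\notin\Lambda$.

We use three families, each given by a set $\Lambda_m$ for every colour $m$.

- In $\mathcal O_{\rm one}$, we have $\Lambda_m=\{m\}$ for finite $m$, and $\Lambda_\infty=\emptyset$.
- In $\mathcal O_{\rm even}$, every $\Lambda_m$ is the set of even numbers.
- In $\mathcal O_{\rm odd}$, every $\Lambda_m$ is the set of odd numbers.

For each of these families $\mathcal O$, the *approximant* $\mathcal O^k$ uses the parameters $p_0,\dots,p_{k-1},\infty,\infty,\dots$ and the sets $\Lambda_m\cap\{0,\dots,k-1\}$.

**Lemma 4.** *Each $\preceq_\Lambda$ is a word order. If the parameters are finite and computable, the three families are tame. If $p_0,\dots,p_{k-1}$ are finite, each $\mathcal O^k$ is tame, effectively in these parameters, and its orders contain a common bqo.*

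*Proof.* See the Appendix. ∎

From now on all $p_k$ are finite. The next lemma supplies the long branches, and it holds for any choice of their values.

**Lemma 5.** *There are arbitrarily long words $w$ with the following property. For all non-empty prefixes $u,v$ of $w$ with $|u|<|v|$, there is a level $k$ such that $u\not\preceq_\Lambda v$ whenever $k\in\Lambda$.*

*Proof.* Call a word *reduced* if all its runs have length one. Regard the letters as the vertices of a triangle, and name each side by the opposite vertex. A reduced word is then a walk on the triangle, and $D$ lists the sides it traverses.

Let $e_1\cdots e_r$ be reduced and let $p\ge1$. Start at an endpoint of side $e_1$. Traverse each $e_i$ back and forth, $p$ or $p+1$ times in total, so as to end on $e_{i+1}$ when $i<r$. This walk is a reduced word whose image under $D$ is $e_1^{n_1}\cdots e_r^{n_r}$ with all $n_i\in\{p,p+1\}$.

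Start with the word $0$ and apply this construction with $p=p_n,p_{n-1},\dots,p_1$ in turn. Then repeat each letter of the result $p_0$ times to obtain $w$. Since $D$ ignores run lengths, all runs of $D^k(w)$ have length $p_k$ or $p_k+1$, and $D^n(w)$ is a single run. So $|w|>n$, and no prefix of $w$ is broken.

Given $u$ and $v$, let $k$ be the largest level with $D^k(u)\ne D^k(v)$. Then $D^k(u)$ is a proper prefix of $D^k(v)$. If it is empty, exactly one $k$-profile is blank. Otherwise the two words have the same number of runs, because $D^{k+1}(u)=D^{k+1}(v)$. Their last runs then have different lengths, both at most $p_k+1$. In either case the $k$-profiles differ. ∎

Next we compare a family with its approximants.

**Lemma 6.** *Let $\preceq$ be the order with rigid set $\Lambda$, and let $\preceq^k$ be the corresponding order of the $k$-th approximant.*

1. *If $D^k(u)=\varepsilon$, then $u$ has the same upward closure in both orders.*
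2. *If $k\notin\Lambda$, $|u|<p_k$ and $u\preceq^k v$, then $u\preceq v$.*

*Proof.* (1) The word $u$ is broken for both orders or for neither. In the second case, every $v$ above $u$ in either order has $D^k(v)=\varepsilon$. On such words the two definitions coincide.

(2) Suppose that $u$ is broken for $\preceq^k$. Then it is broken below level $k$, or $D^k(u)$ has an inner run, since an inner run at a higher level forces one at level $k$. Such a run is shorter than $p_k$. So $u$ is broken for $\preceq$ too.

Otherwise both words are unbroken for $\preceq^k$, and hence for $\preceq$. Below level $k$ the two comparisons coincide. At level $k$, which is not rigid, truncation preserves the inequalities. Both words have at most two runs at level $k$, so their higher profiles are equal. ∎

**Choosing the parameters.** Let $\Delta_k$ be the set of quantifier-free $L_k$-formulas on pairs of $k$-tuples, with one formula from each class of propositional equivalence. This set is finite. We treat a relation on shorter tuples as a relation on $k$-tuples that leaves the extra coordinates unchanged.

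A *$k$-sequence* is a sequence $\sigma$ over $\Delta_k\times\{0,\dots,k\}$. The second components will serve to name tableau labels. Let $\rho_{\sigma,i}$ be the composition of the first $i$ formulas of $\sigma$. Call $\sigma$ *good for $\mathcal O^k$* if there are $1\le i<j<|\sigma|$ such that its entries $i+1$ and $j+1$ are equal and
$$\rho_{\sigma,j}\models\rho_{\sigma,i}\quad\text{modulo }T_{\mathcal O^k}.$$

Suppose that $p_0,\dots,p_{k-1}$ have been chosen. They determine the three approximants $\mathcal O^k$. By Lemmas 3 and 4, every infinite $k$-sequence has a good prefix for each of them. By König's lemma, there is an $n_k$ such that all $k$-sequences of length $n_k$ are good for all three. We can find $n_k$ by search, since the theories $T_{\mathcal O^k}$ are decidable.

In each approximant, compute $[\rho_{\sigma,i}]$ for all $k$-sequences $\sigma$ of length $n_k$ and all $1\le i\le n_k$. In doing so, use the basis $\{010\}$ for every residual of a broken word. Let $p_k\ge2$ be the least number exceeding the length of every word in these formulas.

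This defines a computable sequence of parameters, so the three families are tame. Denote their theories by $T_{\rm one}$, $T_{\rm even}$ and $T_{\rm odd}$.

**Lemma 7 (Transfer).** *Let $\mathcal O$ be one of the three families. Let $\psi$ be an existential $L_k$-formula and $\psi'$ one of the formulas $\rho_{\sigma,i}$ above, with $\psi\models\psi'$ modulo $T_{\mathcal O^k}$. Suppose that a model $M$ of $T_{\mathcal O}$ satisfies $\psi(\bar a,\bar b)$, and that level $k$ is not rigid for the colour of any point of $\bar a,\bar b$. Then $M$ satisfies $\psi'(\bar a,\bar b)$.*

*Proof.* Let $M'$ have the same chains and colours as $M$, with each $d(x,y)$ replaced by its downward closure in the approximant. Since word orders respect concatenation, $M'$ is an $\mathcal O^k$-space.

Words of length at most $k$ satisfy $D^k(u)=\varepsilon$. By Lemma 6(1), the spaces $M$ and $M'$ therefore have the same $L_k$-reduct. Hence $M'$ satisfies $\psi(\bar a,\bar b)$. Any model of $T_{\mathcal O^k}$ extending $M'$ satisfies $\psi'(\bar a,\bar b)$, so $M'$ satisfies $[\psi'](\bar a,\bar b)$.

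The formula $[\psi']$ mentions only words shorter than $p_k$. By Lemma 6(2), $M$ and $M'$ agree on these words in the chains of $\bar a,\bar b$. So $M$ satisfies $[\psi'](\bar a,\bar b)$.

It remains to see that $[\psi']$, which was computed for $\mathcal O^k$, is also correct for $\mathcal O$. We check the data in Lemma 2(3). For $|u|\le k$, the languages ${\uparrow_m}u$ agree by Lemma 6(1). If $u$ is broken, its residuals are $A^+$, with basis $\{010\}$ in both families. Otherwise each word $v$ in a residual has $D^k(v)=\varepsilon$, so Lemma 6(1) shows that the residual has the same bases in both families. Since $M$ is existentially closed, it satisfies $\psi'(\bar a,\bar b)$. ∎

We can now prove the main result.

**Theorem 3 (PRUNE is not optimal).** *There is a complete, decidable, iterable theory in the signature $\{<,R_0,R_1,R_2\}$ over which the formula*
$$\phi_*:=\ x=y\wedge\Bigl(\bigl(\bigcirc y=y\wedge\textstyle\bigvee_{c\in A}R_c(x,\bigcirc x)\bigr)\ \mathsf U\ x<y\Bigr)$$
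*has an infinite tableau with PRUNE and no accepted path.*

*Proof.* We take the reduct of $T_{\rm one}$, and first show that $T_{\rm one}$ is bounded. Let $\rho$ relate $r$-tuples. By quantifier elimination, we may assume that it is a quantifier-free $L_K$-formula for some $K\ge r$.

Suppose that a model satisfies $\rho^n(\bar a,\bar b)$ with $n\ge1$. The points of $\bar a,\bar b$ have at most $2r$ colours, so some $k\in\{K,\dots,K+2r\}$ is rigid for none of them. Pad both tuples to length $k$ with copies of $a_1$.

The constant $k$-sequence of length $n_k$ with formula $\rho$ is good. So, modulo the approximant, $\rho^j\models\rho^i$ for some $1\le i<j<n_k$. Applying this repeatedly gives $\rho^n\models\rho^{n'}$ for some $1\le n'\le n_k$. By Lemma 7, our model satisfies $\rho^{n'}(\bar a,\bar b)$. The bound $\max(n_K,\dots,n_{K+2r})$ depends only on $\rho$. Thus the theory and its reduct are bounded, and hence iterable by Theorem 1.

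Now take a word $w$ from Lemma 5. Consider the path of $\phi_*$ that always postpones the until and chooses its disjuncts according to $w$. By Corollary 1, its histories are the satisfiable formulas $R_u(y,x)$ for the non-empty prefixes $u$ of $w$. For prefixes with $|u|<|v|$, Lemma 5 gives a colour $k$ with $u\not\preceq_{\{k\}}v$. Hence $R_v\not\models R_u$, and by (F2) no prefix of the path is rejected.

No path is accepted, because the iteration preserves $y\le x$. As $w$ can be arbitrarily long, the tableau is infinite. ∎

The other two families show how PRUNE behaves under combination of theories. The *disjoint union* of two theories puts them on separate sorts with disjoint signatures.

**Theorem 4 (Combination).** *There are two complete, decidable, prunable theories in finite signatures whose disjoint union is not prunable.*

*Proof.* Let $\phi$ be a formula over $T_{\rm even}$, and eliminate quantifiers from its step constraints. Choose an odd $k$ such that $\phi$ has at most $k$ variables and $k$ labels, and all step constraints are $L_k$-formulas. Each path of length $n_k$ gives a good $k$-sequence whose second components name its labels. Level $k$ is rigid for no colour, so Lemma 7 transfers the resulting entailment to $T_{\rm even}$. By (F1), PRUNE applies to a prefix of the path. The argument for $T_{\rm odd}$ uses an even $k$.

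Over the disjoint union, run two copies of $\phi_*$ in step. That is, use variables $x,y$ of the first sort and $x',y'$ of the second, and the disjuncts $R_c(x,\bigcirc x)\wedge R'_c(x',\bigcirc x')$. Along a word $w$ from Lemma 5, the histories are $R_u(y,x)\wedge R'_u(y',x')$. The history of a prefix $v$ entails that of a shorter prefix $u$ only if $u\preceq v$ in both families. The level given by Lemma 5 is rigid in one of them, so this never happens. ∎

Together with [10, Thm. 2], Theorems 1–3 and Propositions 2 and 3 give the chain of strict inclusions in Section 1.

## 6 Related work and conclusions

We characterised the theories that can supply iteration conditions in all their extensions, and showed that prunability lies strictly between this property and finite memory.

The closest work is [10], from which we take PRUNE, finite memory and iteration conditions. Its fragments build on constraint LTL [5] and on data-aware systems with arithmetic [8]. Later criteria for verification and monitoring [11, 12], such as local finiteness, also give sufficient conditions by making a set of formulas finite up to equivalence. Theorem 1 gives a necessary and sufficient condition at the level of theories, and Theorems 2 and 3 show that it is strictly more general than finite memory. It does not subsume fragments such as bounded lookback, which restrict how variables interact.

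COVER is the classical fixpoint test of symbolic reachability. The difference between testing against one earlier constraint and against their union is also classical; see Rybina and Voronkov [19]. For an individual formula the two tests are easy to separate. The difficulty in Theorem 3 is to separate them while keeping *every* definable relation bounded.

Termination without finiteness is known for quantifier-free gap-order constraints [18], and Abdulla and Nylén [1] introduced bqos to handle disjunctions of constraints. Lemma 3 uses their idea in theories where it applies to all first-order formulas.

Boundedness is a nondeterministic, first-order analogue of the unwind property of program schemes [14, 20]. Over a class of finite structures, all least fixed points are bounded exactly when there are finitely many $k$-variable types for each $k$ [4, 15]; see also [2]. The theory in Theorem 2 has bounded transitive closures and infinitely many three-variable types.

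Distances given by sets of words go back to Jawhari, Misane and Pouzet [13]. Quantifier elimination for generic spaces over commutative distance monoids is studied in [3, 6], and our proof of Lemma 2 adapts the usual amalgamation along paths. The link between word orders and regular languages is due to [7].

Two questions remain open. One is whether comparing a history with the *disjunction of its ancestors* with the same label suffices for every iterable theory. Unlike COVER, such a rule would keep branches independent. The other is whether the gap in Theorem 3 can occur in a reduct of a standard arithmetic theory.

## A Proofs

**Proof of Lemma 2.** Write the matrix of $\psi$ as a disjunction of conjunctions of literals, each deciding all atoms built from $=$, $<$ and the $P_m$ with $m<N$. It suffices to treat one conjunction.

Discard the conjunction if these literals do not describe a disjoint union of coloured chains. Otherwise identify equal variables, keeping a free variable as representative where possible, and remember the equalities between free variables. If $y<z$ is not asserted, a literal $R_u(y,z)$ makes the conjunction false, and a literal $\neg R_u(y,z)$ can be deleted. Treat a chain on which no $P_m$ is asserted as having colour $\infty$. By (T1), its actual colour does not affect ${\uparrow}u$ for $|u|\le N$.

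Regard the positive literals $R_u(y,z)$ as labelled edges. Let $W(y,z)$ be the set of words spelled by walks from $y$ to $z$, with $W(y,y)=\{\varepsilon\}$. These sets are finite, since edges increase in the order. We claim that the conjunction can be satisfied over $\bar a$ in an extension of $S$ exactly when the following hold.

- **(a)** The tuple $\bar a$ satisfies the equality, order and colour literals on the free variables.
- **(b)** $W(x_i,x_j)\subseteq d(a_i,a_j)$ whenever $x_i<x_j$.
- **(c)** For each literal $\neg R_u(y,z)$ on a chain of colour $m$, the set $W(y,z)$ is disjoint from ${\uparrow_m}u$. Moreover, for all $x_i<x_j$, $s\in W(y,x_i)$ and $t\in W(x_j,z)$, the set $d(a_i,a_j)$ is disjoint from $\{v\mid u\preceq_m svt\}$.

The axioms of spaces make these conditions necessary.

Conversely, add a fresh point for each quantified variable. By (a), these points can be placed in the prescribed order, in chains of $S$ or in new chains. Take the edges of the conjunction together with an *old edge* labelled $v$ from $b$ to $b'$ for each $v\in d(b,b')$ in $S$. For $y<z$, let $d'(y,z)$ be the downward closure of the words spelled by walks from $y$ to $z$. This defines a space that satisfies all positive literals.

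A walk between points of $S$ splits into old edges and walks along the conjunction's edges between points of $\bar a$. By (b), its word already belongs to $d$. So the new space extends $S$.

Now consider a negative literal $\neg R_u(y,z)$ and a walk from $y$ to $z$. If the walk has no old edge, its word is in $W(y,z)$. Otherwise its first old edge starts at some $a_i$, and its last old edge ends at some $a_j$. Its word is then $svt$ with $s\in W(y,x_i)$, $v\in d(a_i,a_j)$ and $t\in W(x_j,z)$. In both cases (c) shows that the word is not above $u$. This proves the claim.

It remains to express the conditions. Condition (b) is the conjunction $\theta$. The first part of (c) does not depend on $\bar a$ and is decidable. For the second part, a downward closed set avoids a residual exactly when it avoids a basis. By (T2) and (T3), a basis can be found by enumeration and tests for equality of regular languages.

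For a chain treated as having colour $\infty$, we need one basis that works for all colours $m\ge N$. By (T1), a basis for $\infty$ works for every colour that is at least the length of its longest word. We add bases for the finitely many remaining colours $m\ge N$.

Only finitely many regular languages are involved, and each has finitely many residuals. Fix one basis for each residual. Conditions (a) and (c) then become a conjunction $\chi$ of literals from a finite set that does not depend on $\psi$. This gives (1) and (2), and (3) is immediate from the construction. ∎

**Proof of Lemma 4.** Reflexivity and transitivity follow from the definition. For compatibility with concatenation, it suffices by reversal to consider appending one letter. Appending a letter $c$ at level $k$ of a word $u$ has one of three effects.

1. If $D^k(u)$ is empty, it becomes $c$. Higher levels stay empty.
2. If $D^k(u)$ ends in $c$, its last run grows by one. This run is also the first exactly when level $k+1$ is empty. Higher levels do not change.
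3. If $D^k(u)$ ends in $c'\ne c$, a new last run of length one begins. The old last run becomes inner exactly when level $k+1$ was non-empty. The letter $c'*c$ is then appended at level $k+1$.

Thus the profiles of an unbroken word determine the profiles of each one-letter extension, and whether it is broken.

Let $u\preceq_\Lambda v$. If $u$ is broken, so is $uc$. Otherwise the same cases occur for $u$ and $v$, since they depend only on the letters and blanks in the profiles. Each case preserves the required inequalities and equalities. If $vc$ is broken, a last run of length below $p_k$ has become inner at some level $k$. The corresponding run of $u$ is no longer, so $uc$ is broken as well. Hence $uc\preceq_\Lambda vc$.

*(T1).* If $m\ge|u|$, then $D^m(u)=\varepsilon$, so rigidity of level $m$ does not affect the upward closure of $u$. For the even and odd families and their approximants, all colours have the same order.

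*(T2).* A broken word has upward closure $A^+$. For unbroken $u$, an automaton reading $v$ maintains the profiles below level $|u|$. It rejects once the prefix is broken or level $|u|$ becomes non-empty. At a level with parameter $\infty$, numbers can be truncated at $|u|$. This is because the level is not rigid and every inner run there breaks the word. So the automaton is finite and computable.

*The common bqo.* In $\mathcal O^k$, an unbroken word has at most two runs at level $k$, and so at most one letter at level $k+1$. Its profiles therefore consist of data from a finite set and the two numbers at level $k$, which we read as $0$ if that level is blank. Put $u\sqsubseteq v$ if both words are broken, or if both are unbroken, they agree on the finite data, and the two numbers of $u$ are at most those of $v$. This is a bqo contained in every order of $\mathcal O^k$.

*(T3).* Residuals are upward closed, so for $\mathcal O^k$ the claim follows from the common bqo. Now let all parameters be finite. If $u$ is broken, each residual has the basis $\{010\}$. Otherwise a residual consists of unbroken words $v$ with $D^{|u|}(v)=\varepsilon$. Such words have finitely many sequences of profiles, and unbroken words with equal profiles are equivalent. One representative for each sequence occurring in the residual gives a basis. ∎
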